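# A Sharp Bound on the Semidefinite Relaxation Gap in Robust Attitude Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the worst-case gap of the semidefinite relaxation of Ahmed, Kerrigan and Jaimoukha for attitude estimation under infinity-norm bounded uncertainty. Those authors replaced the min-max problem with an approximate problem and proved that its relaxation has no gap when the optimal $4\times4$ matrix has nullity $h=1$. They left the case $h>1$ open. We prove an explicit bound on the gap which holds for every $h$, vanishes for $h=1$, and is met in expectation by a random quaternion that is easy to sample. Its constant $2\sqrt6/\pi$ is the best possible one independent of the number of measurements. We also relax the original min-max problem, with no preliminary approximation. If the optimal dual matrix of this relaxation has nullity $\hat h$, an eigenvector of its primal solution is optimal within the factor $\min\{\hat h,3\}$. When each vector pair is uncertain in only one frame, the worst-case ratio of the min-max value to the relaxed value is exactly $1+2\sqrt2/\pi$. Finally, a sufficient condition on the data is given for both relaxations to be exact, and its constant is shown to be optimal already for two sensors.

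**Index Terms:** Attitude estimation, min-max techniques, semidefinite relaxation, relaxation gap, randomized rounding

## I. Introduction

Static attitude estimation finds the rotation that best aligns vectors measured in a body frame with the same vectors modeled in a reference frame. Its weighted least squares form is the Wahba problem [2], which a quaternion parameterization turns into a $4\times4$ eigenvalue problem [3]. When the vectors are known only up to bounded errors, it is natural to minimize the worst-case cost instead, and the eigenvalue structure is lost.

Ahmed, Kerrigan and Jaimoukha [1] studied this min-max problem for errors lying in boxes. They bounded the inner maximum from above, added a regularization term, and relaxed the resulting approximate problem to a semidefinite program (SDP). Their main result [1, Thm. 3] is that the relaxation has no gap if the optimal matrix of the SDP has nullity $h=1$. This hypothesis is checked after solving the SDP, and the conclusion concerns only the approximate problem. For $h>1$ they expected a small gap and posed its analysis as an open question. A recent survey [4] lists the relaxation as tight, and we know of no subsequent analysis of the case $h>1$.

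Related relaxations are better understood. The convex hull of $SO(3)$ has a $4\times4$ semidefinite description [5], [6]. Replacing $SO(3)$ with its hull is exact for a linear cost with one linear constraint [7], whereas the problem of [1] has six absolute values per sensor. Tightness and its failure have been studied for truncated least squares [8], [9] and for quadratic costs on rotations [10], and general stability results under small noise appear in [11]. The closest approximation result is due to Amir, Kovalsky and Dym [12]. They obtain a factor $\sqrt2$ for sums of Euclidean residuals over the full orthogonal group by projecting the solution of a symmetrized relaxation. None of these results determines the gap in [1].

This paper extends [1, Thm. 3] in three ways.

1. Theorem 1, the main result, removes the hypothesis $h=1$. It bounds the gap for all data with the optimal constant and contains [1, Thm. 3] as a special case.
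2. Theorem 2 treats the original min-max problem. An SDP with one $4\times4$ matrix inequality solves it exactly in the nullity-one case and within a factor of 3 in all cases. When each vector pair is uncertain in only one frame, the sharp factor is $1+2\sqrt2/\pi\approx1.90$.
3. Theorem 3 gives a sufficient condition for exactness that can be checked from the data before any SDP is solved. Its constant cannot be lowered.

The examples proving sharpness also show that the gap is positive on an open set of data, and that it can be comparable to the optimal cost even for arbitrarily small uncertainty bounds.

Gaussian randomization is a standard way of rounding an SDP solution [13]. We use a length-weighted version, which is the real analog of a distribution introduced in quantum information theory [14]. Absolute moments of Gaussian quadratic forms also underlie the matrix cube theorem [15], where a lower bound is needed. Here we need sharp upper bounds, which are proved in Lemmas 2–4.

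*Notation:* $\|x\|$ and $\|x\|_1$ are the Euclidean norm and the 1-norm of a vector, and $e_j$ is the $j$th standard basis vector. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. $A\succeq0$ means that $A$ is symmetric positive semidefinite. Eigenvalues of a symmetric matrix are ordered as $\lambda_1\le\lambda_2\le\cdots$, and $\mathbb E$ denotes expectation. Throughout,

$$c:=\frac{2\sqrt2}{\pi}\approx0.900,\qquad \kappa:=\sqrt3\,c=\frac{2\sqrt6}{\pi}\approx1.559 .$$

## II. Classical Attitude Estimation

Let $b_i,r_i\in\mathbb R^3$ be the body and reference vectors and let $w_i\ge0$ be the weights, $i=1,\dots,n$. For $X\in\mathbb R^{3\times3}$ define

$$\ell(b,r;X):=\tfrac12\left(\|b\|^2+\|r\|^2\right)-b^TXr,\qquad L(X):=\sum_i w_i\,\ell(b_i,r_i;X).$$

For a rotation $C$ we have $\ell(b,r;C)=\frac12\|b-Cr\|^2$, so the Wahba problem is to minimize $L$ over $SO(3)$. The rotations are the matrices

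$$C(q)=\begin{bmatrix} q_1^2-q_2^2-q_3^2+q_4^2 & 2(q_1q_2+q_3q_4) & 2(q_1q_3-q_2q_4)\\ 2(q_1q_2-q_3q_4) & -q_1^2+q_2^2-q_3^2+q_4^2 & 2(q_2q_3+q_1q_4)\\ 2(q_1q_3+q_2q_4) & 2(q_2q_3-q_1q_4) & -q_1^2-q_2^2+q_3^2+q_4^2\end{bmatrix} \tag{1}$$

with $\|q\|=1$. Let $K(b,r)$ be the symmetric matrix with $q^TK(b,r)q=b^TC(q)r$, and put

$$M(b,r):=\tfrac12\left(\|b\|^2+\|r\|^2\right)I_4-K(b,r),\qquad N_0:=\sum_iw_iM(b_i,r_i).$$

Then $L(C(q))=q^TN_0q$ for unit $q$. We write the eigenvalues of $N_0$ as $\frac12a_k^2$, where $0\le a_1\le\dots\le a_4$. In particular, $\frac12a_1^2$ is the optimal Wahba cost.

Write $C(q)=\sum_{k,l}q_kq_lC_{kl}$ with $3\times3$ matrices $C_{kl}=C_{lk}$, and define

$$\mathcal Z:=\{Z\in\mathbb R^{4\times4}\mid Z\succeq0,\ \operatorname{tr}Z=1\},\qquad \mathcal C(Z):=\sum_{k,l}Z_{kl}C_{kl}.$$

Since $\mathcal C(qq^T)=C(q)$, the set $\mathcal C(\mathcal Z)$ is the convex hull of $SO(3)$ [5], [6]. Its elements have spectral norm at most one.

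## III. Robust Problem Description

### A. Uncertainty Model

As in [1], the true vectors satisfy $\|\bar b_i-b_i\|_\infty\le\gamma_{bi}$ and $\|\bar r_i-r_i\|_\infty\le\gamma_{ri}$. We measure the size of the uncertainty by

$$g_i:=\sqrt3(\gamma_{bi}+\gamma_{ri}),\qquad \Delta:=\Big(\sum_iw_ig_i^2\Big)^{1/2}.$$

The data are called *consistent* if there are a rotation $C$ and admissible vectors with $\bar b_i=C\bar r_i$ for all $i$. Consistency is not assumed unless stated.

Let $\mathcal V_i$ be the set of the at most 64 pairs of vertices of the two boxes of sensor $i$. A convex function attains its maximum over a box at a vertex. Hence the min-max problem [1, Eq. (6)] is exactly

$$J^*:=\min_{C\in SO(3)}J(C),\qquad J(X):=\sum_iw_i\max_{(\bar b,\bar r)\in\mathcal V_i}\ell(\bar b,\bar r;X). \tag{2}$$

### B. The Approximate Problem

Up to a change of sign and an additive constant, the approximate problem [1, Eq. (21)] without regularization is

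$$F^*:=\min_{C\in SO(3)}F(C),\qquad F(X):=L(X)+\sum_iw_i\left(\gamma_{bi}\|b_i-Xr_i\|_1+\gamma_{ri}\|r_i-X^Tb_i\|_1\right). \tag{3}$$

We call the uncertainty *one-sided* if $\gamma_{bi}\gamma_{ri}=0$ for each $i$. The identity

$$\ell(b+\delta,r;X)=\ell(b,r;X)+\delta^T(b-Xr)+\tfrac12\|\delta\|^2$$

and its counterpart for $r$ show that

$$J(X)=F(X)+\tfrac12\Delta^2\quad\text{for one-sided uncertainty.} \tag{4}$$

### C. The Regularization Term

The regularization of [1] amounts to adding $\eta(1-q_4^2)$ to the cost, where $\eta\ge0$. By (1),

$$\eta(1-q_4^2)=\frac\eta4\sum_{j=1}^3\ell(e_j,e_j;C(q)).$$

It is therefore the same as three additional pairs $b=r=e_j$, each with weight $\eta/4$ and no uncertainty. We regard these pairs as part of the data, so the three theorems below cover every $\eta\ge0$.

## IV. Semidefinite Relaxation for the Robust Estimation Problem

Consider the relaxations

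$$F_R:=\min_{Z\in\mathcal Z}F(\mathcal C(Z)), \tag{5}$$

$$J_R:=\min_{Z\in\mathcal Z}J(\mathcal C(Z)). \tag{6}$$

Clearly $F_R\le F^*$ and $J_R\le J^*$. Both are SDPs with one $4\times4$ matrix inequality. In (6), one minimizes $\sum_iw_it_i$ subject to $Z\in\mathcal Z$ and at most $64n$ linear inequalities $t_i\ge\operatorname{tr}(M(\bar b,\bar r)Z)$, $(\bar b,\bar r)\in\mathcal V_i$.

To state their duals, let $P_1,\dots,P_{6n}$ be the matrices

$$w_i\gamma_{bi}\left(b_{ij}I_4-K(e_j,r_i)\right),\qquad w_i\gamma_{ri}\left(r_{ij}I_4-K(b_i,e_j)\right),$$

for $i=1,\dots,n$ and $j=1,2,3$, and set

$$\mathcal N_F:=\Big\{N_0+\sum_ls_lP_l\ \Big|\ \|s\|_\infty\le1\Big\},\qquad \mathcal N_J:=\operatorname{conv}\Big\{\sum_iw_iM(\bar b_i,\bar r_i)\ \Big|\ (\bar b_i,\bar r_i)\in\mathcal V_i\Big\}.$$

**Lemma 1.** We have $F_R=\max_{N\in\mathcal N_F}\lambda_1(N)$. If $N^*$ attains this maximum and $Z^*$ solves (5), then the range of $Z^*$ lies in the null space of $N^*-\lambda_1(N^*)I_4$. The same statements hold for (6) and $\mathcal N_J$.

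*Proof:* By construction, $F(\mathcal C(Z))=\max_{N\in\mathcal N_F}\operatorname{tr}(NZ)$ on $\mathcal Z$. Both sets are convex and compact, so the minimax theorem gives the first claim. Consequently

$$\lambda_1(N^*)\le\operatorname{tr}(N^*Z^*)\le F(\mathcal C(Z^*))=\lambda_1(N^*).$$

The positive semidefinite matrices $N^*-\lambda_1(N^*)I_4$ and $Z^*$ thus have zero inner product, and hence zero product. The proof for $J$ is identical. ■

Fix a maximizer $N^*$ for each problem. We denote the nullity of $N^*-\lambda_1(N^*)I_4$ by $h$ for (5) and by $\hat h$ for (6).

**Remark 1.** The dual of (5) is the SDP of [1, Eq. (23)], with the same change of sign and additive constant as in (3). To see this, substitute $s_l=2\mu_{2l}-1$ there and minimize over $\mu_1$. The matrix called $\mathscr L_{1,1}$ in [1] then becomes $N-\lambda_1(N)I_4$, where $N=N_0+\sum_ls_lP_l$. Thus $h$ has the same meaning as in [1], and $F^*-F_R$ is the gap studied there.

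## V. Finding the Robust Quaternion

### A. Rounding the Relaxed Solution

Given $Z\in\mathcal Z$, let $\xi$ be a standard Gaussian vector in $\mathbb R^4$ and let $\zeta:=Z^{1/2}\xi$. Since $\mathbb E\|\zeta\|^2=1$, the formula

$$\mathbb E\,\varphi(q):=\mathbb E\left[\|\zeta\|^2\varphi(\zeta/\|\zeta\|)\right],$$

for bounded measurable $\varphi$, defines a random unit quaternion $q$. We call it the *rounding* of $Z$. To sample it, draw $\omega$ uniformly from the unit sphere, accept it with probability $\omega^TZ\omega$, and normalize $Z^{1/2}\omega$. This takes four draws on average.

The definition gives $\mathbb E\,qq^T=Z$. Moreover, for every symmetric $A$,

$$\mathbb E\,C(q)=\mathcal C(Z),\qquad \mathbb E|q^TAq|=\mathbb E|\xi^TZ^{1/2}AZ^{1/2}\xi|. \tag{7}$$

Rounding therefore preserves the Wahba cost on average. The next three lemmas control its effect on the 1-norms in (3).

**Lemma 2.** Let $H$ be a symmetric $4\times4$ matrix with zero trace, at most two positive eigenvalues and at most two negative eigenvalues. Then

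$$\left(\mathbb E|\xi^TH\xi|\right)^2\le c^2\,\Phi(H),\qquad \Phi(H):=\tfrac23\|H\|_F^2+\tfrac16\|H\|_*^2 .$$

*Proof:* The case $H=0$ is trivial. Otherwise, after scaling and an orthogonal change of basis,

$$H=\tfrac12\operatorname{diag}(1+s,\,1-s,\,-1-t,\,-1+t),\qquad s,t\in[0,1].$$

Then $\Phi(H)=(4+s^2+t^2)/3$. With $m(s,t):=\mathbb E|\xi^TH\xi|$, the claim is

$$m(s,t)^2\le\frac{8}{3\pi^2}\left(4+s^2+t^2\right). \tag{8}$$

Polar coordinates in the planes $(\xi_1,\xi_2)$ and $(\xi_3,\xi_4)$ give

$$\xi^TH\xi=xE_1-yE_2,\qquad x=1+s\cos\phi,\quad y=1+t\cos\psi .$$

Here $E_1,E_2$ are exponential with mean one, $\phi,\psi$ are uniform angles, and all four are independent. For fixed $x,y>0$, the variable $\min\{xE_1,yE_2\}$ is exponential with mean $xy/(x+y)$. Hence

$$\mathbb E\left[\,|xE_1-yE_2|\ \big|\ x,y\right]=x+y-\frac{2xy}{x+y}=x-y+\frac{2y^2}{x+y}.$$

We have $\mathbb Ex=\mathbb Ey=1$, and $\mathbb E(p+s\cos\phi)^{-1}=(p^2-s^2)^{-1/2}$ for $p>s$. Therefore

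$$m(s,t)=2\,\mathbb E\,\frac{y^2}{\sqrt{(1+y)^2-s^2}}. \tag{9}$$

By (9), $m$ is convex in $s^2$ for fixed $t$. Since $m(s,t)=m(t,s)$, it is also convex in $t^2$ for fixed $s$. The same is true of $m^2$, because $m\ge0$. The right side of (8) is affine in $(s^2,t^2)$, so it suffices to check the corners of $[0,1]^2$.

Formula (9) gives $m(0,0)=1$ and $m(1,0)=m(0,1)=2/\sqrt3$. Also, $m(1,1)=\mathbb E|\xi_1-\xi_3|\,\mathbb E|\xi_1+\xi_3|=4/\pi$. The required inequalities are

$$1\le\frac{32}{3\pi^2},\qquad \frac43\le\frac{40}{3\pi^2},\qquad \frac{16}{\pi^2}\le\frac{48}{3\pi^2}.$$

The first two follow from $\pi^2<10$, and the third is an equality. ■

**Lemma 3.** Let $Z\in\mathcal Z$, $X=\mathcal C(Z)$ and $r\in\mathbb R^3$. For $j=1,2,3$ put

$$A_j:=K(e_j,r)-(e_j^TXr)I_4,\qquad H_j:=Z^{1/2}A_jZ^{1/2}.$$

Then $\sum_j\Phi(H_j)\le\|r\|^2-\|Xr\|^2$.

*Proof:* *Step 1: Diagonalization.* Choose $O\in SO(4)$ with $O^TZO=Z'=\operatorname{diag}(z_1,\dots,z_4)$. By Appendix A, there are $U,V\in SO(3)$ with $C(Oq)=UC(q)V$ for all $q$. Thus $X=UX'V$, where $X':=\mathcal C(Z')$ is diagonal. Put $r':=Vr$ and $A_j':=O^TA_jO$. With $\delta_{kl}$ the Kronecker symbol,

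$$(A_j')_{kl}=e_j^TU\,(C_{kl}-\delta_{kl}X')\,r'. \tag{10}$$

The matrix $H_j':=O^TH_jO$ has entries $\sqrt{z_kz_l}\,(A'_j)_{kl}$.

*Step 2: The nuclear norm.* We use a weighted Cauchy–Schwarz inequality, familiar from the comparison of the trace norm with quantum Fisher information. Terms with $z_k=z_l=0$ are omitted. Choose a symmetric orthogonal $S$ with $\operatorname{tr}(SH_j')=\|H_j\|_*$. Its rows are unit vectors, so $\sum_{k,l}S_{kl}^2(z_k+z_l)/2=1$. Hence

$$\|H_j\|_*^2=\Big(\sum_{k,l}S_{kl}(H'_j)_{kl}\Big)^2\le\sum_{k,l}\frac{2z_kz_l}{z_k+z_l}(A'_j)_{kl}^2 .$$

Adding the Frobenius terms, summing over $j$ and using (10), we get

$$3\sum_j\Phi(H_j)\le\Psi(r'):=\sum_{k,l}\Big(2z_kz_l+\frac{z_kz_l}{z_k+z_l}\Big)\left\|(C_{kl}-\delta_{kl}X')r'\right\|^2 .$$

It remains to prove

$$\Psi(r')\le3\left(\|r'\|^2-\|X'r'\|^2\right). \tag{11}$$

By continuity we may assume that all $z_k>0$.

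*Step 3: Reduction to a scalar inequality.* By (1), each $C_{kl}-\delta_{kl}X'$ has at most one nonzero entry in each row and column. Both sides of (11) are therefore diagonal quadratic forms in $r'$, and it suffices to take $r'=e_m$, $m\in\{1,2,3\}$.

Split the four indices into $I=\{m,4\}$ and its complement $I^c$. Write the two values $z_k$ on $I$ as $\alpha(1\pm s)/2$ and the two on $I^c$ as $\beta(1\pm t)/2$, where $\alpha+\beta=1$. The $m$th column of (1) gives $X'e_m=(\alpha-\beta)e_m$, so the right side of (11) is $12\alpha\beta$. It also gives

$$\left\|(C_{kl}-\delta_{kl}X')e_m\right\|^2=\begin{cases}4\beta^2,&k=l\in I,\\ 4\alpha^2,&k=l\in I^c,\\ 1,&\text{exactly one of }k,l\text{ lies in }I,\\ 0,&\text{otherwise.}\end{cases}$$

Put $\Sigma:=\sum_{k\in I,\,l\in I^c}z_kz_l/(z_k+z_l)$. Then

$$\begin{aligned}\Psi(e_m)&=4\beta^2\Big(\alpha^2(1+s^2)+\frac\alpha2\Big)+4\alpha^2\Big(\beta^2(1+t^2)+\frac\beta2\Big)+4\alpha\beta+2\Sigma\\ &=4\alpha^2\beta^2(2+s^2+t^2)+6\alpha\beta+2\Sigma .\end{aligned} \tag{12}$$

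*Step 4: Bounding $\Sigma$.* Since $\alpha+\beta=1$,

$$\frac{z_kz_l}{z_k+z_l}=\beta^2z_k+\alpha^2z_l-\frac{(\beta z_k-\alpha z_l)^2}{z_k+z_l}.$$

Over the four pairs $k\in I$, $l\in I^c$, the first two terms on the right sum to $2\alpha\beta$. The numerator of the last term is $\alpha^2\beta^2(s-t)^2/4$ for two disjoint pairs and $\alpha^2\beta^2(s+t)^2/4$ for the other two. The denominators of two disjoint pairs sum to one, so their reciprocals sum to at least four. Thus

$$\Sigma\le2\alpha\beta-\alpha^2\beta^2\left[(s-t)^2+(s+t)^2\right]=2\alpha\beta-2\alpha^2\beta^2(s^2+t^2).$$

Substitution in (12) gives $\Psi(e_m)\le8\alpha^2\beta^2+10\alpha\beta$. This is at most $12\alpha\beta$, because $\alpha\beta\le\frac14$. ■

**Lemma 4.** Let $q$ be the rounding of $Z\in\mathcal Z$ and let $X=\mathcal C(Z)$. For all $b,r\in\mathbb R^3$,

$$\mathbb E\|(C(q)-X)r\|_1\le\kappa\sqrt{\|r\|^2-\|Xr\|^2},\qquad \mathbb E\|(C(q)-X)^Tb\|_1\le\kappa\sqrt{\|b\|^2-\|X^Tb\|^2}.$$

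*Proof:* By homogeneity take $\|r\|=1$, and use the matrices of Lemma 3. The $j$th entry of $(C(q)-X)r$ is $q^TA_jq$, and $\operatorname{tr}H_j=\operatorname{tr}(A_jZ)=0$.

The eigenvalues of $K(e_j,r)$ are $1,1,-1,-1$ by Appendix A, and $|e_j^TXr|\le1$. Hence $A_j$ is a difference of two positive semidefinite matrices of rank at most two, and so is $H_j$. Lemma 2 therefore applies to $H_j$. With (7), the Cauchy–Schwarz inequality and Lemma 3, we obtain

$$\mathbb E\|(C(q)-X)r\|_1\le c\sum_j\Phi(H_j)^{1/2}\le\sqrt3\,c\,\sqrt{1-\|Xr\|^2}.$$

For the second inequality, let $D=\operatorname{diag}(-1,-1,-1,1)$. Then $C(Dq)=C(q)^T$, $\mathcal C(DZD)=X^T$, and $Dq$ is distributed as the rounding of $DZD$. Apply the first inequality to $DZD$. ■

**Remark 2.** With $\sqrt3$ in place of $\kappa$, Lemma 4 follows from the Cauchy–Schwarz inequality for any random rotation with mean $X$. The constant $\kappa$ depends on the choice of distribution. For example, choose with equal probability the identity or a half-turn about an axis perpendicular to $r=(1,1,1)^T/\sqrt3$. This amounts to sampling eigenvectors of $Z$ according to their eigenvalues, and it gives exactly $\sqrt3$.

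### B. Relaxation Gap

For $X\in\mathcal C(\mathcal Z)$ define

$$G(X):=\frac{2\sqrt6}{\pi}\sum_iw_i\left(\gamma_{bi}\sqrt{\|r_i\|^2-\|Xr_i\|^2}+\gamma_{ri}\sqrt{\|b_i\|^2-\|X^Tb_i\|^2}\right).$$

We now state the main result.

**Theorem 1.** Let $Z^*$ be any solution of (5), let $X=\mathcal C(Z^*)$, and let $q$ be the rounding of $Z^*$. For all data and every value of $h$,

$$0\le F^*-F_R\le\mathbb E\,F(C(q))-F_R\le G(X), \tag{13}$$

and

$$G(X)\le c\,\Delta\sqrt{2F_R}\le c\,\Delta\sqrt{a_1(a_1+2\Delta)}. \tag{14}$$

If $h=1$, then $G(X)=0$.

None of the three quantities in (14) remains an upper bound on $F^*-F_R$ for all $n$ and all data when it is multiplied by a constant less than one. For the first two, this is so even for consistent unit vectors with $h=2$, $\eta=0$ and arbitrarily small uncertainty bounds.

*Proof:* The first two inequalities in (13) hold because (5) is a relaxation and $C(q)$ is a rotation. Put $Y:=C(q)-X$. The triangle inequality gives

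$$F(C(q))-F(X)\le\sum_iw_i\left(-b_i^TYr_i+\gamma_{bi}\|Yr_i\|_1+\gamma_{ri}\|Y^Tb_i\|_1\right). \tag{15}$$

Taking expectations and using $\mathbb EY=0$ and Lemma 4 proves (13).

Next, expanding the squares shows that

$$2\ell(b,r;X)=\|r\|^2-\|Xr\|^2+\|b-Xr\|^2=\|b\|^2-\|X^Tb\|^2+\|r-X^Tb\|^2 .$$

Hence, for every $X\in\mathcal C(\mathcal Z)$,

$$G(X)\le c\sum_iw_ig_i\sqrt{2\ell(b_i,r_i;X)}\le c\,\Delta\sqrt{2L(X)}. \tag{16}$$

At the optimum, $L(X)\le F(X)=F_R$, which gives the first inequality in (14).

For a rotation $C$ we have $\|r_i-C^Tb_i\|=\|b_i-Cr_i\|$, and so

$$F(C)-L(C)\le\sum_iw_ig_i\|b_i-Cr_i\|\le\Delta\sqrt{2L(C)}. \tag{17}$$

Taking $C$ to be a Wahba solution gives $F_R\le\frac12a_1^2+\Delta a_1$. This is the second inequality in (14).

If $h=1$, Lemma 1 gives $Z^*=\tilde q\tilde q^T$ for a unit null vector $\tilde q$. Then $X=C(\tilde q)$ is a rotation and $G(X)=0$. Sharpness is proved in Section VI-A. ■

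**Remark 3.** The variable $F(C(q))-F_R$ is nonnegative. By Markov's inequality, for any $\varepsilon>0$, the best of $p$ independent roundings has cost at most $F_R+(1+\varepsilon)G(X)$ with probability at least $1-(1+\varepsilon)^{-p}$.

### C. The Original Min-Max Problem

We next consider (2) itself. Part 1 below follows the relax-and-project idea of [12]. The projection here must have determinant $+1$, and the cost is a worst-case sum of squares.

**Theorem 2.** Let $Z^*$ be any solution of (6) and let $X=\mathcal C(Z^*)$. Let $z_{\max}$ and $z_{\min}$ be the extreme eigenvalues of $Z^*$, let $\hat q$ be a unit eigenvector for $z_{\max}$, and let $q$ be the rounding of $Z^*$.

1. For all data,
$$J_R\le J^*\le J(C(\hat q))\le\frac{J_R}{z_{\max}+z_{\min}}\le\min\{\hat h,3\}\,J_R .$$
In particular, $\hat q$ solves (2) exactly if $\hat h=1$.

2. For all data,
$$\mathbb E\,J(C(q))\le J_R+G(X)+3\sqrt{3-\|X\|_F^2}\,\sum_iw_i\gamma_{bi}\gamma_{ri}.$$

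3. If the uncertainty is one-sided, then
$$J^*\le\mathbb E\,J(C(q))\le\Big(1+\frac{2\sqrt2}{\pi}\Big)J_R .$$
No smaller constant bounds $J^*/J_R$ for all $n$ and all one-sided data.

*Proof:* 1) Diagonalize $Z^*$ as in Lemma 3, with $\hat q$ as the fourth column of $O$. Then $z_4=z_{\max}$, $C(\hat q)=UV$, and

$$X=U\operatorname{diag}(x_1,x_2,x_3)V,\qquad x_m=2(z_m+z_4)-1 .$$

Put $\nu:=1/(z_{\max}+z_{\min})\ge1$. Since $2/\nu-1\le x_m\le1$, we have $|\nu x_m-1|\le\nu-1$. That is, $\|\nu X-C(\hat q)\|\le\nu-1$. For all $b,r$ it follows that

$$\nu\,\ell(b,r;X)-\ell(b,r;C(\hat q))=\frac{\nu-1}{2}\left(\|b\|^2+\|r\|^2\right)-b^T\left(\nu X-C(\hat q)\right)r\ge0 .$$

Maximizing over each $\mathcal V_i$ and summing gives $J(C(\hat q))\le\nu J_R$.

By Lemma 1, $Z^*$ has rank at most $\hat h$, so $z_{\max}\ge1/\hat h$ and $\nu\le\hat h$. Also, $1=\operatorname{tr}Z^*\le3z_{\max}+z_{\min}$, so $\nu\le3$.

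2) Let $Y=C(q)-X$. For $(\bar b,\bar r)\in\mathcal V_i$,

$$\begin{aligned}\ell(\bar b,\bar r;C(q))-\ell(\bar b,\bar r;X)&=-\bar b^TY\bar r\\ &\le-b_i^TYr_i+\gamma_{bi}\|Yr_i\|_1+\gamma_{ri}\|Y^Tb_i\|_1+3\gamma_{bi}\gamma_{ri}\|Y\|_F .\end{aligned}$$

The right side does not depend on the vertex pair, so it also bounds the difference of the two maxima in (2). Now sum with the weights and take expectations, using $\mathbb EY=0$, Lemma 4 and $\mathbb E\|Y\|_F^2=3-\|X\|_F^2$.

3) The last term in part 2 vanishes. By (16) and (4),

$$G(X)\le c\,\Delta\sqrt{2L(X)}\le c\left(L(X)+\tfrac12\Delta^2\right)\le c\,J(X)=c\,J_R .$$

Sharpness is proved in Section VI-A. ■

### D. A Condition for Zero Gap

The last result bounds $h$ and $\hat h$ by an eigenvalue perturbation argument. It uses only the uncertainty size and the spectrum of the classical problem.

**Theorem 3.** Let $k\in\{1,2,3\}$. If $a_{k+1}-a_1>2\Delta$, then $h\le k$ and $\hat h\le k$. In particular, if

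$$a_2-a_1>2\Delta, \tag{18}$$

then $F^*=F_R$ and $J^*=J_R$, and each of (2) and (3) has a unique optimal rotation. If the constant 2 in (18) is replaced with any smaller number, both equalities can fail, even for consistent data with $n=2$ and $\eta=0$.

*Proof:* For unit $q$ put $a(q):=\sqrt{2q^TN_0q}$. Let $q_0$ be a unit eigenvector with $a(q_0)=a_1$. Let $\mathcal S$ be the span of the last $4-k$ vectors of an ordered orthonormal eigenbasis of $N_0$. On its unit sphere, $a(q)\ge a_{k+1}>\Delta$.

For $N\in\mathcal N_F$, inequality (17) gives $|q^T(N-N_0)q|\le\Delta a(q)$. The function $\frac12a^2-\Delta a$ is increasing for $a\ge\Delta$. The Courant–Fischer theorem, applied with $q_0$ and $\mathcal S$, therefore gives

$$\lambda_1(N)\le\tfrac12a_1^2+\Delta a_1,\qquad \lambda_{k+1}(N)\ge\tfrac12a_{k+1}^2-\Delta a_{k+1}.$$

The second bound exceeds the first by $\frac12(a_{k+1}+a_1)(a_{k+1}-a_1-2\Delta)>0$. Hence $h\le k$.

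For a vertex pair, $\|\bar b_i-C(q)\bar r_i\|$ differs from $\|b_i-C(q)r_i\|$ by at most $g_i$. Minkowski's inequality gives

$$\left|\sqrt{2q^TNq}-a(q)\right|\le\Delta$$

for each generator $N$ of $\mathcal N_J$, and hence for each convex combination of generators. As before,

$$\sqrt{2\lambda_1(N)}\le a_1+\Delta<a_{k+1}-\Delta\le\sqrt{2\lambda_{k+1}(N)},$$

so $\hat h\le k$.

For $k=1$, Lemma 1 shows that each relaxation has a unique solution and that it has rank one. This gives exactness and uniqueness. Sharpness is proved in Section VI-B. ■

**Corollary 1.** Suppose that $\eta=0$, the weights are not all zero, the data are consistent unit vectors, and all $\gamma_{bi},\gamma_{ri}\le0.13$. Then $h,\hat h\le2$ and $J(C(\hat q))\le2J^*$, whatever the directions of the vectors.

*Proof:* Let $W=\sum_iw_i$. Each $K(b_i,r_i)$ has zero trace, so $\sum_ka_k^2=8W$. Every residual has norm at most 2, so $a_4^2\le4W$. Thus $a_1^2+2a_3^2\ge4W$. Consistency gives $a_1\le\Delta$, and $\Delta^2\le12(0.13)^2W<4W/19$. Therefore $2a_3^2>18\Delta^2$, which gives $a_3-a_1>2\Delta$. Apply Theorems 3 and 2. ■

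## VI. Examples

Both examples are analytic. They use $v:=(1,1,1)^T/\sqrt3$, $\eta=0$, $w_i=1/n$, $\gamma_{bi}=\gamma$ and $\gamma_{ri}=0$. Hence $\Delta=\sqrt3\gamma$, and (4) gives $J^*-J_R=F^*-F_R$. We repeatedly use the inequality $\|y\|_1\ge\sqrt3\,|v^Ty|$.

### A. Sharpness of the Gap Bounds

Let $n\ge4$ be even, and let $u_1,\dots,u_n$ be equally spaced unit vectors in the plane perpendicular to $v$. For fixed $\tau>0$ and small $\theta>0$, take

$$b_i=v,\qquad r_i=v\cos\theta+u_i\sin\theta,\qquad \gamma=\tau\theta .$$

All vectors have unit length. Since $\|b_i-r_i\|\le\theta$, the data are consistent when $\tau=1$. Below, $o(1)$ refers to $\theta\to0$ with $n$ and $\tau$ fixed.

*The relaxed value.* For $X\in\mathcal C(\mathcal Z)$ put $x:=v^TXv\le1$. Since $\sum_iu_i=0$,

$$L(X)=1-x\cos\theta,\qquad \frac1n\sum_i\|b_i-Xr_i\|_1\ge\sqrt3\,(1-x\cos\theta).$$

The matrix $vv^T$ is the average of the identity and the half-turn about $v$. It has $x=1$ and makes the last inequality an equality. Thus

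$$F_R=(1+\Delta)(1-\cos\theta),\qquad a_1^2=2(1-\cos\theta),\qquad G(vv^T)=\kappa\gamma\sin\theta. \tag{19}$$

The dual choice $s_l=1$ for all $l$ gives $N=(1+\Delta)\left(I_4-\cos\theta\,K(v,v)\right)$. Its smallest eigenvalue is $F_R$, with multiplicity two. All entries of the residuals $b_i-vv^Tr_i$ are positive, so complementary slackness makes this the only optimal $N$. Hence $h=2$.

*The value over rotations.* Let $C$ solve (3) and put $y:=Cv$. We have $1-v^Ty\cos\theta\le F(C)\le F(I_3)$, and $F(I_3)\to0$. Therefore $y\to v$ as $\theta\to0$. Define

$$m_n:=\min_\phi\frac1n\sum_{i=1}^n\left|\cos\left(\frac{2\pi i}n-\phi\right)\right| .$$

The function $|\cos|$ is Lipschitz, so these Riemann sums converge uniformly in $\phi$, and $m_n\to2/\pi$.

The projection of $C^Te_j$ on the plane of the $u_i$ has length $\sqrt{1-y_j^2}$. Pairing $u_i$ with $-u_i$ and using the triangle inequality, we get

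$$\frac1n\sum_i\|b_i-Cr_i\|_1\ge\frac{\sin\theta}n\sum_i\|Cu_i\|_1\ge m_n\sin\theta\sum_{j=1}^3\sqrt{1-y_j^2}.$$

The last sum tends to $\sqrt6$. Since $L(C)\ge1-\cos\theta$, it follows that

$$F^*-F_R\ge\gamma\, m_n\sin\theta\left(\sqrt6-o(1)\right)-\Delta(1-\cos\theta)=\gamma\theta\left(\sqrt6\,m_n-o(1)\right). \tag{20}$$

*Comparison.* By (19), the first two quantities in (14) are $\kappa\gamma\theta(1+o(1))$, and the third is $\kappa\gamma\theta\sqrt{1+2\sqrt3\tau}\,(1+o(1))$. As $n\to\infty$, $\sqrt6\,m_n\to\kappa$. Taking $\tau=1$ proves sharpness of the first two bounds for consistent data. Letting $\tau\to0$ afterwards proves sharpness of the third. This completes the proof of Theorem 1.

For $\tau=1/\sqrt3$ we have $\Delta=\theta$, and (4) and (19) give $J_R=\theta^2(1+o(1))$. By (20),

$$\liminf_{\theta\to0}\frac{J^*}{J_R}\ge1+\sqrt2\,m_n .$$

The right side tends to $1+2\sqrt2/\pi$ as $n\to\infty$. This completes the proof of Theorem 2.

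### B. Sharpness of the Zero-Gap Condition

Let $u$ be a unit vector perpendicular to $v$, let $0<\beta<\rho\le1$, and take the two pairs

$$b_\pm=u\pm\beta v,\qquad r_\pm=u\pm\rho v .$$

Then

$$L(X)=1+\tfrac12(\beta^2+\rho^2)-u^TXu-\beta\rho\,v^TXv .$$

In the frame $(u,v,u\times v)$, the diagonal of (1) shows that the eigenvalues of $N_0$ are $1+\frac12(\beta^2+\rho^2)\pm1\pm\beta\rho$. Hence $a_1=\rho-\beta$ and $a_2=\rho+\beta$, and (18) reads $\Delta<\beta$.

Suppose instead that $\Delta>\beta$. For $X\in\mathcal C(\mathcal Z)$ put $y:=\beta v-\rho Xv$. The two residuals are $(u-Xu)\pm y$, so the average of their 1-norms is at least $\|y\|_1$. Therefore

$$\begin{aligned}F(X)&\ge(1-u^TXu)+\tfrac12(\rho^2-\beta^2)+\beta\,v^Ty+\gamma\|y\|_1\\ &\ge\tfrac12(\rho^2-\beta^2)+\frac{\Delta-\beta}{\sqrt3}\,\|y\|_1 .\end{aligned}$$

The matrix $X=uu^T+(\beta/\rho)(I_3-uu^T)$ is a convex combination of the identity and the half-turn about $u$. It has zero residuals and cost $\frac12(\rho^2-\beta^2)$, which is therefore $F_R$. For a rotation, $\|y\|_1\ge\|y\|\ge\rho-\beta$. Consequently

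$$J^*-J_R=F^*-F_R\ge\frac{(\Delta-\beta)(\rho-\beta)}{\sqrt3}>0 .$$

The data are consistent whenever $\rho-\beta\le\Delta$, and the ratio $(a_2-a_1)/\Delta=2\beta/\Delta$ can be any number in $(0,2)$. This completes the proof of Theorem 3.

All four optimal values are continuous in the data. Both gaps therefore stay positive under small changes of the vectors, the weights, the uncertainty bounds in either frame, and $\eta$. Thus $h>1$ occurs on an open set of two-sensor problems.

## VII. Conclusion

The gap of the relaxation in [1] was bounded for every nullity $h$, with the constant $2\sqrt6/\pi$, which is optimal over all numbers of sensors. A rounding procedure meets the bound in expectation. A relaxation of the original min-max problem was shown to be accurate within the factor $\min\{\hat h,3\}$ in general, and within the sharp factor $1+2\sqrt2/\pi$ for one-sided uncertainty. Both relaxations are exact when $a_2-a_1>2\Delta$, and the constant 2 cannot be lowered.

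Two questions are not settled here. When both vectors of a pair are uncertain, our results place the worst-case ratio $J^*/J_R$ between $1+2\sqrt2/\pi$ and 3 without determining it. Also, the extremal examples for Theorems 1 and 2 use a growing number of sensors, so smaller constants may hold for a fixed $n$.

## Appendix A: Change of Frames

Identify $q\in\mathbb R^4$ with the quaternion $q_1\mathbf i+q_2\mathbf j+q_3\mathbf k+q_4$, and $\mathbb R^3$ with the purely imaginary quaternions. With $q^\dagger$ denoting the conjugate, (1) states that $C(q)r=q^\dagger rq$.

The elements of $SO(4)$ are exactly the maps $O:q\mapsto p_1qp_2$ with unit quaternions $p_1,p_2$ [16]. For such a map,

$$C(Oq)=UC(q)V,\qquad U=C(p_2),\quad V=C(p_1).$$

Every pair $U,V\in SO(3)$ arises in this way. It follows that

$$\mathcal C(OZO^T)=U\,\mathcal C(Z)\,V,\qquad O^TK(b,r)O=K(U^Tb,Vr).$$

For unit vectors $b$ and $r$, choose $U$ and $V$ with $U^Tb=Vr=e_3$. Then $K(b,r)$ is orthogonally similar to $K(e_3,e_3)=\operatorname{diag}(-1,-1,1,1)$.
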